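# The Price of Noisy ERM for Extrapolation in Domain Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online model of domain generalization, an adversary plays bounded affine combinations of $E$ known environments. Rosenfeld, Ravikumar and Risteski conclude that ERM with a random linear perturbation is minimax-optimal in this game, since its regret grows as $\sqrt T$ when the dimension $d$ is fixed. We determine how far this conclusion extends when $d$ is large, allowing any noise distribution, including one designed for the given environments. The minimax regret is $O(\sqrt T)$ in every dimension. In contrast, for Lipschitz risks the worst-case regret of the best noisy ERM is, up to one logarithmic factor,
$$\min\{\sqrt{dT},\ T^{2E/(E+4)},\ T\}.$$
The dimension-free rates are thus $T^{2/3}$ for two environments, $T^{6/7}$ for three, and essentially linear for four. For $E\ge4$ the hard environments can be smooth and strongly convex with bounded condition number. In Hilbert space, a single set of five such environments forces linear regret for every noise distribution.

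## 1 Introduction

A predictor trained on several environments may later face a mixture of them, or a combination that lies outside their convex hull. Rosenfeld et al. (2021) model these two tasks, interpolation and extrapolation, as online games. For extrapolation they identify *noisy ERM*, which minimizes the past risks plus a random linear function, as minimax-optimal. The upper bound comes from Suggala and Netrapalli (2020), who show that this algorithm has regret $\mathrm{poly}(d)\sqrt T$ on arbitrary Lipschitz losses.

That guarantee is vacuous when a model has more parameters than there are rounds. One might expect the dependence on $d$ to be removable. The adversary has only $E-1$ degrees of freedom, and the player knows the environments, so the noise could be placed in the few directions that matter. We therefore ask: **if the noise may be designed for the environments, does noisy ERM attain the minimax regret in high dimension?**

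It does not, and the reason is geometric. An extrapolated risk can have two global minimizers, and an adversary can make ERM alternate between them. Noise helps by moving the coefficients at which this tie occurs. But ties can fill a surface of dimension $E-2$, and one noise distribution must move all of them. How well it can do so depends on the dimension of that surface.

Our contributions are the following.

- We construct five smooth, strongly convex environments in Hilbert space on which every noisy ERM has linear regret (Theorem 1).
- In $\mathbb R^d$, with $d\gtrsim\log T$, five such environments force regret $\Omega(\min\{\sqrt{dT},T\})$, and four do so up to a logarithm (Theorem 2). Isotropic Gaussian noise already achieves this rate, so knowing the environments does not help in the worst case.
- Four is the exact threshold. With two or three environments, a suitable noise has dimension-free regret $O(T^{2/3})$ or $O(T^{6/7})$ (Theorem 3). Both exponents are optimal for Lipschitz risks (Theorem 4).

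## 2 The Extrapolation Game

**Game setup.** Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and fix $\alpha>0$. An *instance* consists of $1$-Lipschitz risks $f_1,\dots,f_E:B\to\mathbb R$. Following Krueger et al. (2021), the playable region is
$$\Delta=\Big\{\lambda\in\mathbb R^E:\ \sum_e\lambda_e=1,\ \lambda_e\ge-\alpha\Big\},\qquad f_\lambda=\sum_e\lambda_ef_e .$$
An oblivious adversary fixes $\lambda_1,\dots,\lambda_T\in\Delta$. The player chooses $\hat\beta_t$ after seeing $\lambda_1,\dots,\lambda_{t-1}$, and has regret
$$R_T=\sum_{t=1}^T f_{\lambda_t}(\hat\beta_t)-\inf_{\beta\in B}\sum_{t=1}^T f_{\lambda_t}(\beta).$$
Throughout, $c,C>0$ denote constants depending only on $\alpha$ and $E$. An instance is *regular* if each $f_e$ is smooth on the whole space with $cI\preceq\nabla^2f_e\preceq I$, and every convex combination has its minimizer in $B$. A regular instance fits the model of Rosenfeld et al.: let environment $e$ be a point mass on an example whose loss is $f_e$.

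> **Algorithm 1: Noisy ERM**
>
> **Input:** any joint law for random vectors $\sigma_1,\dots,\sigma_T$.
>
> In round $t$, play $\hat\beta_t\in\arg\min_{\beta\in B}\ \sum_{i<t}f_{\lambda_i}(\beta)-\langle\sigma_t,\beta\rangle$.

**Tailored noise.** The law of the noise may depend on the instance and on $T$, but not on the adversary's sequence. It need not be centered, independent across coordinates, or constant in time. Our bounds hold for every tie-breaking rule. For a given instance, define
$$V_T^{\rm lin}=\inf_{\text{noise}}\ \sup_{\lambda_1,\dots,\lambda_T}\mathbb E R_T .$$
Let $V_T$ be the same quantity with the infimum taken over all randomized algorithms.

**Known upper bounds.** On a compact set in $\mathbb R^n$ of diameter $D$, with $G$-Lipschitz losses, following the leader with a Gaussian linear perturbation has expected regret at most $2GD\sqrt{nT}$. Neither the set nor the losses need be convex (Hazan, Algorithm 40). This gives
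$$V_T^{\rm lin}\le C\min\{\sqrt{dT},T\},\qquad V_T\le C\sqrt T. \tag{1}$$
For the second bound, apply the result to the closure of $\{(f_e(\beta))_e:\beta\in B\}\subset\mathbb R^E$, on which the losses are linear. The resulting algorithm is ERM with randomly perturbed *environment weights*, in the manner of Kalai and Vempala (2005).

## 3 Theoretical Results

All our lower bounds use a randomized form of the standard alternating sequence against Follow-The-Leader. It charges the player both for choosing a poor predictor and for any tie that the noise leaves in place.

**Lemma 1.** *Let $T\ge4$ and $b\ge2/T$. Let $F_s=W+sQ$, with $W,Q$ bounded, be playable for $|s-s_0|\le1+2b$. Define*
$$\Phi_h(s)=\inf_\beta\{F_s(\beta)-\langle h,\beta\rangle\},\qquad J(h)=2\Phi_h(s_0)-\Phi_h(s_0-b)-\Phi_h(s_0+b)\ge0 .$$
*The adversary draws $s$ uniformly from $[s_0-2b,s_0+2b]$ and an independent uniform sign $\xi$. It plays $F_{s+\xi/2}$ in round $1$ and $F_{s-(-1)^t\xi}$ in round $t\ge2$. Put $h_t=\sigma_t/(t-1)$. Every noisy ERM, even one that minimizes only to within $2^{-t}$, satisfies*
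$$\mathbb ER_T\ \ge\sum_{T/2<t\le T}\mathbb E\Big[F_s(\hat\beta_t)-\inf F_s+\frac{J(h_t)}{16b^2T}\Big]-1. \tag{2}$$

*Proof.* Condition on $s$. Each loss has mean $F_s$, so the comparator's expected loss is at most $T\inf F_s$. The player's expected loss in round $1$ is at least $\inf F_s$.

For $t\ge2$ write $\zeta=(-1)^t\xi$, $\tau=1/(2(t-1))$ and $\Phi=\Phi_{h_t}$. The past losses average to $F_{s+\zeta\tau}$, and the current loss is $F_s-\zeta Q$. By the choice of $\hat\beta_t$,
$$\Phi(s)\le F_s(\hat\beta_t)-\langle h_t,\hat\beta_t\rangle\le\Phi(s+\zeta\tau)+2^{1-t}\tau-\zeta\tau Q(\hat\beta_t).$$
The sign $\zeta$ is independent of $h_t$. Hence the conditional mean of $-\zeta Q(\hat\beta_t)$ is at least
$$\frac{2\Phi(s)-\Phi(s-\tau)-\Phi(s+\tau)}{2\tau}-2^{1-t}.$$
Since $\Phi$ is concave, $\omega=-\Phi''$ is a nonnegative measure, and the numerator equals $\int(\tau-|s-r|)_+\,d\omega(r)\ge0$. For $t>T/2$ we have $1/(2T)\le\tau\le b$. The average of the fraction over $s$ is then at least
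$$\frac{\tau}{8b}\,\omega([s_0-b,s_0+b])\ge\frac{\tau J(h_t)}{8b^2}\ge\frac{J(h_t)}{16b^2T}.$$
Summing over $t$ proves (2). ∎

### 3.1 Strongly Convex Environments

We first reduce the construction of hard environments to a geometric problem. Let $0\le m\le3$ and $\Theta=[0,\frac12]^m$. A *labelled set* is a set $P$ of points at mutual distance at least $\frac12$, each carrying a label $\theta_p\in\Theta$ and a sign $\chi_p\in\{\pm1\}$. Define
$$G_\pm(\theta,y,\nu)=\inf_{p:\ \chi_p=\pm1}\Big\{\|\theta-\theta_p\|^2+\nu\big(\|y-p\|^2-1\big)\Big\}.$$
We call $P$ *$(\epsilon,a)$-balanced* if, for every $\|y\|\le50$ and every $\nu\in[\epsilon/4,2\epsilon]$,
$$\Pr_{\theta\sim\mathrm{Unif}(\Theta)}\big(|G_+|\le a\text{ and }|G_-|\le a\big)\ge0.9 .$$
The vector $y$ will represent the noise. Balance says that whatever the noise is, the two signs remain nearly tied for most $\theta$.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. For $0<\epsilon\le c_0$, every labelled set $P$ in $\mathbb R^d$ or $\ell_2$ determines a regular instance with $m+2$ environments in the same space. If $P$ is $(\epsilon,a)$-balanced and $1/T\le a\le c_0\epsilon$, then*
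$$V_T^{\rm lin}\ge c\min\{\epsilon T,\,1/a\}-C .$$
*If $P$ is random and the probability in the definition of balance includes $P$, the same regret bound holds on average over $P$ for every noise independent of $P$.*

The proof, in Appendix A, places a smooth well at each point of $P$ and adds a ridge penalty that makes the sum strongly convex. By extrapolating between two ridge strengths, the adversary removes the penalty and exposes the wells.

In $\ell_2$ a minimum need not be attained, so there we let noisy ERM return any point within $c2^{-t}$ of the infimum.

**Theorem 1.** *For every $\alpha>0$ there is a regular instance with five environments on the unit ball of $\ell_2$ such that, for all sufficiently large $T$,*
$$V_T^{\rm lin}\ge cT\qquad\text{while}\qquad V_T\le C\sqrt T .$$

*Proof.* The upper bound is (1). For the lower bound take $m=3$. Consider all triples made of a finitely supported rational vector, a rational point of $\Theta$, and a sign. List them as $(y_i,\theta_i,\chi_i)_{i\ge1}$, so that each triple occurs infinitely often and $y_i$ is supported on coordinates smaller than $i$. Give the point $p_i=y_i+e_i$ the label $(\theta_i,\chi_i)$. For $i>j$, coordinate $i$ of $p_i-p_j$ equals $1$, so these points form a labelled set.

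Fix $y$ and $0<\nu\le2\epsilon$. Along the occurrences of a triple $(y',\theta',\pm1)$, we have $\|y-p_i\|^2\to\|y-y'\|^2+1$. By density, $G_\pm\le0$ for every $\theta$.

For the reverse inequality, put $Z_i=(1-\|y-p_i\|^2)_+$ and $r_i=\sum_{l\ge i}y(l)^2$. Keeping only the coordinates $l\ge i$ gives
$$Z_i\le(2y(i)-r_i)_+ .$$
In particular, $Z_i>0$ implies $0<y(i)<2$. Suppose $n$ indices have $Z_i>0$ and $y(i)\in(u,2u]$. The first of them satisfies $nu^2\le r_i\le4u$, so $n\le4/u$. Therefore
$$\sum_iZ_i^{3/2}\le\sum_{u=1,\frac12,\frac14,\dots}\frac4u\,(4u)^{3/2}\le110 .$$
If $G_+<0$ or $G_-<0$, then $\|\theta-\theta_i\|^2<2\epsilon Z_i$ for some $i$. This has probability at most $\sum_i(32\epsilon Z_i)^{3/2}$, which is below $0.1$ for a small absolute constant $\epsilon$. The set is thus $(\epsilon,a)$-balanced for every $a>0$. Apply Lemma 2 with $a=1/T$. ∎

This construction relies on an unlimited supply of unused coordinates. In finite dimension, random translates of a lattice serve the same purpose and give the optimal dependence on $d$.

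**Theorem 2.** *Let $E\ge3$, $T\ge C$ and $d\ge C\log T$. There is a regular instance, depending on $d$ and $T$, with*
$$V_T^{\rm lin}\ge c\min\{\sqrt{dT},\rho_E\},\qquad 
\rho_E=\begin{cases}(T/\log T)^{2/3},&E=3,\\ T/\log T,&E=4,\\ T,&E\ge5.\end{cases}$$
*If the noise is chosen before the instance, a regular instance with two environments forces regret $c\min\{\sqrt{dT},T\}$.*

*Proof.* Adding environments cannot shrink the set of playable losses, so assume $E\le5$ and let $m=E-2$. For a small absolute constant $c_1$, set
$$n=\min\{d,\rho_E^2/T\},\qquad a=\frac1{\sqrt{nT}},\qquad\epsilon=c_1\sqrt{n/T}.$$
Then $\epsilon/(ad)\le c_1$, and $1/T\le a\le c_0\epsilon$ once $T$ is large.

Take $N=2\lceil a^{-1/2}\rceil^m\le2^{d/4}$ sets from Lemma 3 with $R=50$, and label them as in Lemma 4. Both lemmas are in Appendix D. Together they bound the failure probability in the definition of balance by an absolute constant times
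$$\frac{\epsilon}{ad}+\epsilon a^{m/2-1}\log T\quad(m=1,2),\qquad\Big(\frac{\epsilon}{ad}\Big)^{3/2}+\epsilon^{3/2}\quad(m=3).$$
For $m=1$ the second term is $c_1n^{3/4}T^{-1/4}\log T\le c_1$. For $m=2$ it is $\epsilon\log T\le c_1$, and for $m=3$ it is at most $c_1^{3/2}$. So the set is balanced, and Lemma 2 gives regret $c\sqrt{nT}$.

For the last claim take $m=0$ and $n=\min\{d,T\}$, and use the random pair of sets in Lemma 3. For each fixed $y$ and $\nu$, balance fails with probability at most $24e^{-da/(32\epsilon)}\le24e^{-1/(32c_1)}\le0.1$. Apply the last part of Lemma 2. ∎

For $E\ge5$ this matches (1) up to a constant. For $E=4$ it does so whenever $d\le T/\log^2T$. Four known, well-conditioned environments are therefore essentially as hard for noisy ERM as the class of all Lipschitz losses, although the game itself has value $O(\sqrt T)$.

### 3.2 Two or Three Environments

With fewer environments the surface of ties is small enough for one noise distribution to handle. The last part of Theorem 2 shows that this distribution has to depend on the instance.

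**Theorem 3.** *Every instance with $E\in\{2,3\}$, in any dimension $d$, satisfies $V_T^{\rm lin}\le CT^{2E/(E+4)}$.*

*Proof sketch.* By the minimax theorem, it suffices to find one small perturbation $h$ that stabilizes ERM on average over a given distribution of coefficients. We choose $h$ by a variational principle, so that the averaged optimal value has bounded second differences at $h$. A volume argument groups the near-ties into few clusters. If these clusters carried much probability, a random signed sum of their directions would violate the bound on second differences. Appendix B gives the full proof. ∎

Theorem 3 uses only Lipschitz continuity, and under that assumption its exponents are optimal.

**Theorem 4.** *Let $E\in\{2,3\}$, $T\ge C$ and $d\ge C\log T$. There is an instance, with nonconvex risks, for which*
$$V_T^{\rm lin}\ge c\min\{\sqrt{dT},\ T^{2E/(E+4)}/\log T\}.$$

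*Proof sketch.* We replace the single surface of ties by $1/\gamma$ parallel surfaces, each costing order $\gamma$ per round. We then take $\gamma$ as large as Lemma 3 permits. Appendix C gives the full proof. ∎

**Corollary 1.** *Let $E\ge2$, $d\ge1$, $T\ge C$, and $M=\min\{\sqrt{dT},T^{2E/(E+4)},T\}$. Then*
$$\frac{cM}{\log T}\le\sup_{\text{instances}}V_T^{\rm lin}\le CM .$$

*Proof.* Combine (1) with Theorems 2–4. If $d<C\log T$, use instead the risks $\pm\beta_1$, played with independent random signs. They force regret $c\sqrt T$ on every algorithm. ∎

## 4 Related Work

The game and the optimality claim we examine are due to Rosenfeld et al. (2021). Our results are consistent with their $\sqrt T$ rate in fixed dimension, and quantify what it hides. Linear perturbations for nonconvex losses were analyzed by Agarwal et al. (2019) and Suggala and Netrapalli (2020). The best Euclidean bound we know is the one quoted from Hazan's book. Charikar et al. (2026) adapt the noise scale to observed curvature and prove matching lower bounds in one dimension. Noise that depends on the history, as theirs does, is outside our model.

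Hazan and Koren (2016) prove computational lower bounds for learners with an optimization oracle. Our lower bounds concern the form of the perturbation, and allow unlimited computation in designing it. Perturbations built from the losses themselves appear in Kalai and Vempala (2005) and Dudík et al. (2017). We know of no earlier lower bound for arbitrary linear noise on a constant number of known losses, beyond the $\sqrt T$ bound that applies to all algorithms.

Several of our ideas come from geometry and analysis. Theorem 1 is inspired by examples of nondifferentiability in Hilbert space (Matoušek and Matoušková, 1999), and by the different behavior of porous sets on two- and three-dimensional surfaces (Lindenstrauss et al., 2012). Theorem 3 uses an elementary smooth variational principle in the spirit of Borwein and Preiss (1987), and a variant of Dudley's (1974) covering argument for convex bodies. The second-moment computation in Lemma 3 is known; see Athreya (2015).

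## 5 Conclusion and Future Directions

In high dimension, it matters where noise is added to ERM. Perturbing the $E$ environment weights gives regret $O(\sqrt T)$. A linear perturbation in parameter space can give linear regret, however it is designed.

Two questions remain open. First, our bounds for *regular* instances do not match when $E\le3$. With three environments the dimension-free exponent lies between $2/3$ and $6/7$, and with two we do not know whether $\sqrt T$ is attainable. Second, for $E=4$ the dimension-free rate lies between $T/\log T$ and $T$, so slowly vanishing average regret is not ruled out.

## Appendix A: Proof of Lemma 2

We work on the ball of radius $60$. Rescaling the parameter and the losses by constants restores the normalization of Section 2 and preserves the class of noisy ERMs.

**The environments.** Let $\psi(x)\in[0,1]$ be a fixed smooth function of $\|x\|^2$ that equals $1$ for $\|x\|\le\frac1{10}$ and $0$ for $\|x\|\ge\frac15$. Define
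$$F_{\theta,s}(\beta)=\frac{\epsilon+s}2\|\beta\|^2+\sum_{p\in P,\ \|p\|\le52}\psi(\beta-p)\Big[-1+\tfrac12\|\theta_p\|^2-\langle\theta,\theta_p\rangle+\kappa s\chi_p+\tfrac12\|\beta-p\|^2\Big].$$
This is affine in $(\theta,s)$, and the summands have disjoint supports. For $\theta\in[0,2]^m$, an absolute constant $K\ge1$ therefore bounds the gradients and Hessians of both the sum at $s=0$ and $\sum_p\chi_p\psi(\beta-p)$. Set $\kappa=1/(2K)$ and $S=4K$. For $s\ge S$,
$$\nabla^2F_{\theta,s}\succeq(s/2-K)I\succeq KI .$$
The environments are the functions $F_{\theta,s}$ at the $m+2$ points
$$(0,S),\qquad(2e_i,S)\ \ (1\le i\le m),\qquad\big(0,\ S+(S+2)/\alpha\big).$$
Their Hessians, and their gradients on the ball, are bounded by $C$. Outside radius $53$, each convex combination is a positive multiple of $\|\beta\|^2$, so its minimizer lies in the ball. The instance is regular.

Every $(\theta,s)\in\Theta\times[-2,2]$ is playable. Put weight $\theta_i/2$ on $(2e_i,S)$ and weight $\alpha(s-S)/(S+2)\in[-\alpha,0]$ on the last point. The remaining weight is positive.

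**Preliminaries.** Let $b=2a/\kappa\ge2/T$. Choose $c_0\le\frac1{30}$ small enough that $b\le10^{-5}\epsilon$. Then $|F_{\theta,s}-F_{\theta,0}|\le\epsilon/10$ on the ball for $|s|\le3b$. Draw $\theta$ uniformly from $\Theta$ and apply Lemma 1 with $s_0=0$.

Put $\bar F_{\theta,s}=F_{\theta,s}+1+\frac12\|\theta\|^2$, which changes neither term in (2). For $|s|\le3b$, each bracket in the definition of $F_{\theta,s}$ is negative on the support of its cutoff. Hence
$$\bar F_{\theta,s}(\beta)\ge\frac{\epsilon+s}2\|\beta\|^2+\min\Big\{1,\ \inf_{p\in P}\Big[\tfrac12\|\theta-\theta_p\|^2+\kappa s\chi_p+\tfrac12\|\beta-p\|^2\Big]\Big\}. \tag{3}$$
If $\|p\|\le52$ and $\|\beta-p\|\le\frac1{10}$, then $\bar F_{\theta,s}(\beta)$ equals the ridge term plus the bracket for $p$ in (3).

Suppose $G_\pm(\theta,y,\nu)\le a$, with $y,\nu$ as in the definition of balance. Any $p$ within $a$ of attaining this infimum satisfies
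$$\|\theta-\theta_p\|^2+\nu\|y-p\|^2\le\nu+2a\le2\nu, \tag{4}$$
so $\|y-p\|\le\sqrt2$ and $\|p\|\le52$.

Now fix $t>T/2$ and condition on $h=h_t$, which is independent of $\theta$. Both terms in (2) are nonnegative, so it suffices to bound one of them.

**Case 1: $\|h\|\le25\epsilon$.** For $s\in\{0,\pm b\}$ put $\mu=\epsilon+s$, $y=h/\mu$ and $\nu=\mu/(1+\mu)$. Then $\|y\|\le50$ and $\nu\in[\epsilon/4,2\epsilon]$. With probability at least $0.7$, we have $|G_\pm(\theta,y,\nu)|\le a$ for all three values of $s$.

The minimum of $\frac\mu2\|\beta-y\|^2+\frac12\|\beta-p\|^2$ is $\frac\nu2\|y-p\|^2$, attained at $p+\nu(y-p)$. Under (4), this point is within $\frac1{10}$ of $p$. So (3) and its equality case give
$$\inf_\beta\{\bar F_{\theta,s}(\beta)-\langle h,\beta\rangle\}=-\frac{\|h\|^2}{2\mu}+\frac\nu2+\min_\pm\Big\{\tfrac12G_\pm\pm\kappa s\Big\}.$$
The alternative $1$ in (3) is inactive because $\nu+a<1$. The first two terms are concave in $s$, and the last is within $a/2$ of $-\kappa|s|$. Therefore $J(h)\ge2\kappa b-2a=2a$. Round $t$ contributes at least $c/(aT)$ to (2).

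**Case 2: $\|h\|>25\epsilon$.** Use balance with $\nu=\epsilon$ at $y=0$ and at $y=6h/\|h\|$. With probability at least $0.8$, (4) provides points $p_0,p_1$ with
$$\bar F_{\theta,0}(p_0)\le\epsilon,\qquad\bar F_{\theta,0}(p_1)\le29\epsilon,\qquad\langle h,p_1\rangle\ge4.5\|h\| .$$
The past losses average to $F_{\theta,s'}$ with $|s'|\le3b$, so $\hat\beta_t$ minimizes $\bar F_{\theta,0}-\langle h,\cdot\rangle$ to within $\epsilon$. By (3), $\bar F_{\theta,0}(\beta)\ge\frac\epsilon2\|\beta\|^2\ge0$. Comparison with $p_1$ gives
$$\langle h,\hat\beta_t\rangle\ge4.5\|h\|-30\epsilon\ge3\|h\|,$$
so $\|\hat\beta_t\|\ge3$. Comparison with $p_0$ then gives
$$F_{\theta,s}(\hat\beta_t)-\inf F_{\theta,s}\ge4.5\epsilon-\epsilon-\epsilon/5\ge3\epsilon .$$

Summing over $t>T/2$ proves the bound. If $P$ is random and independent of the noise, the same argument applies with probabilities taken over $(P,\theta)$. ∎

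## Appendix B: Proof of Theorem 3

Let $k=E-1$. Identify $\lambda$ with its first $k$ coordinates, so that $\Delta\subset\mathbb R^k$, and let $D$ be the diameter of $\Delta$. After subtracting constants, $f_e(0)=0$. Write $f_\lambda=f_E-\langle\lambda,L\rangle$ with $L=(f_E-f_e)_{e\le k}$. The map $L$ is $3$-Lipschitz and $\|L\|\le3$. For all $\lambda\in\mathbb R^k$ define
$$u(\lambda,h)=\max_{\beta\in B}\{\langle h,\beta\rangle-f_\lambda(\beta)\},\qquad\mathrm{gap}(\beta;\lambda)=u(\lambda,h)-\langle h,\beta\rangle+f_\lambda(\beta).$$
Let $I_\tau(\lambda,h)$ be the diameter of the set of values $L(\beta)$, where $\beta$ ranges over maximizers at points within distance $\tau$ of $\lambda$. If $\beta,\beta'$ are maximizers at $\lambda,\lambda'$ and $\|\lambda-\lambda'\|\le\tau$, then
$$\mathrm{gap}(\beta';\lambda)+\mathrm{gap}(\beta;\lambda')=\langle\lambda'-\lambda,L(\beta')-L(\beta)\rangle\le\tau I_\tau(\lambda,h). \tag{5}$$

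**Step 1: bounded second differences imply stability.** Let $\pi$ be a finitely supported distribution on $\Delta$. Suppose that $h$ satisfies
$$\mathbb E_\pi[u(\lambda,h+g)+u(\lambda,h-g)-2u(\lambda,h)]\le\|g\|^2/\eta\quad\text{for all }g. \tag{6}$$
We claim that for $0<\tau\le D$,
$$\mathbb E_\pi I_\tau(\lambda,h)\le C\gamma_0,\qquad\gamma_0=(\tau^{3-k}/\eta^2)^{1/(k+3)}. \tag{7}$$

Fix $0<\gamma\le6$ and put $a=2\gamma\tau$. Let $A$ be the set of support points with $\gamma<I_\tau\le2\gamma$. By (5), each $\lambda\in A$ has two predictors $\beta_\lambda^\pm$ whose gaps at $\lambda$ are at most $a$, with $\|L(\beta_\lambda^+)-L(\beta_\lambda^-)\|>\gamma$.

Define the *tube* of $\lambda$ to be the $\sqrt a$-neighborhood of the middle third of the segment $\lambda+[L(\beta_\lambda^-),L(\beta_\lambda^+)]$. The tubes lie in a ball of radius $C$, and each has volume at least $c\gamma a^{(k-1)/2}$. Choose a maximal disjoint family, belonging to points $\lambda^1,\dots,\lambda^N$ with predictors $\beta_j^\pm$. Then
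$$N\le C\gamma^{-1}a^{-(k-1)/2}.$$

The tube of any $\lambda\in A$ meets the tube of some $\lambda^j$. Each predictor $\beta$ defines an affine minorant $\lambda'\mapsto\langle h,\beta\rangle-f_{\lambda'}(\beta)$ of $u(\cdot,h)$, with slope $L(\beta)$. Since the tubes meet, there are convex combinations $\varphi$ of the minorants for $\beta_\lambda^\pm$, and $\varphi_j$ of those for $\beta_j^\pm$, with all weights at least $\frac13$, whose slopes $l,l_j$ satisfy
$$\|(\lambda-\lambda^j)+(l-l_j)\|\le2\sqrt a .$$
Using $\langle x,x'\rangle\le\frac14\|x+x'\|^2$, we obtain
$$u(\lambda,h)-\varphi_j(\lambda)\le a+\big[\varphi(\lambda^j)-\varphi_j(\lambda^j)\big]+\langle l-l_j,\lambda-\lambda^j\rangle\le3a .$$
So the gaps of $\beta_j^+$ and $\beta_j^-$ at $\lambda$ sum to at most $9a$. Testing these two predictors in either order gives
$$u(\lambda,h+g)+u(\lambda,h-g)-2u(\lambda,h)\ge|\langle g,\beta_j^+-\beta_j^-\rangle|-9a. \tag{8}$$

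Let $v_j$ be the unit vector along $\beta_j^+-\beta_j^-$. Take $g=60\tau\sum_j\xi_jv_j$ with independent uniform signs. Since $\|\beta_j^+-\beta_j^-\|\ge\gamma/3$, Jensen's inequality over the other signs shows that the right side of (8) has mean at least $20\gamma\tau-9a=a$. Outside $A$, the left side is nonnegative by convexity. Thus (6) yields $a\,\pi(A)\le3600\tau^2N/\eta$, and so
$$\pi(A)\le C(\gamma_0/\gamma)^{(k+3)/2}.$$
Summing $2\gamma\,\pi(A)$ over $\gamma=\gamma_0,2\gamma_0,4\gamma_0,\dots$ proves (7).

**Step 2: regret in terms of stability.** Use the noise $\sigma_t=(t-1)h$, where $h$ is random and $\|h\|\le\epsilon$. Noisy ERM is then Follow-The-Leader on the losses $f_{\lambda_t}-\langle h,\cdot\rangle$. Let $\bar\lambda_t$ be the average of $\lambda_1,\dots,\lambda_t$. By telescoping, the regret on these modified losses equals $\sum_tt\cdot\mathrm{gap}(\hat\beta_t;\bar\lambda_t)$. The true regret is larger by at most $2\epsilon T$.

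Define the continuous function
$$S_t(\lambda,h)=t\max_{\|w\|\le D/t}\big[u(\lambda+w,h)+u(\lambda-w,h)-2u(\lambda,h)\big].$$
For any maximizer $\beta$ at $\lambda$, the bracket equals $\mathrm{gap}(\beta;\lambda+w)+\mathrm{gap}(\beta;\lambda-w)$. Since $\|\bar\lambda_t-\bar\lambda_{t-1}\|\le D/t$, this identity and (5) give
$$R_T\le C+2\epsilon T+\sum_{t=2}^TS_t(\bar\lambda_{t-1},h),\qquad S_t\le2D\,I_{D/t}. \tag{9}$$

**Step 3: choosing the noise.** Consider the game in which one side chooses $\|h\|\le\epsilon$, the other chooses $x_2,\dots,x_T\in\Delta$, and the payoff is $\sum_tS_t(x_t,h)$. The payoff is continuous and both sets are compact. By the minimax theorem, it suffices to find one good $h$ against each sequence of finitely supported distributions $\pi_2,\dots,\pi_T$.

For $i\ge0$ put $T_i=2^{-i}T$. Let $\pi^{(i)}$ be the average of $\pi_t$ over the rounds $t\ge2$ in $(T_i/2,T_i]$, omitting empty blocks. Put $w_i=2^{-i/2}/4$, so that $\sum_iw_i<1$. Choose $h\in\mathbb R^d$ to maximize
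$$\sum_iw_i\,\mathbb E_{\pi^{(i)}}u(\lambda,h)-\|h\|^2/\epsilon .$$
The sum is $1$-Lipschitz in $h$, so comparison with $0$ gives $\|h\|\le\epsilon$. Comparison with $h\pm g$ bounds its second difference by $2\|g\|^2/\epsilon$. Each summand is convex, so $\pi^{(i)}$ satisfies (6) with $\eta=\epsilon w_i/2$. Applying (7) with $\tau=2D/T_i$,
$$\sum_t\mathbb E_{\pi_t}S_t\le C\sum_iT_i\Big(\frac{2^iT_i^{k-3}}{\epsilon^2}\Big)^{\frac1{k+3}}=C\Big(\frac{T^{2k}}{\epsilon^2}\Big)^{\frac1{k+3}}\sum_i2^{-\frac{(2k-1)i}{k+3}}.$$
The last series converges. Taking $\epsilon=T^{(k-3)/(k+5)}$ in (9) gives regret at most $CT^{(2k+2)/(k+5)}=CT^{2E/(E+4)}$. ∎

## Appendix C: Proof of Theorem 4

Let $m=E-2$, and let $c_1$ be a small absolute constant. Let $\gamma$ be the largest reciprocal of an integer with
$$\gamma\le c_1\min\Big\{\sqrt{d/T},\ T^{-\frac{2-m}{6+m}}/\log T\Big\}.$$
It suffices to prove regret $c\gamma T$. Set
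$$\epsilon=\gamma/20,\qquad\nu=\epsilon\gamma^2,\qquad a=\gamma/T,\qquad b=8/T .$$
For large $T$ we have $a\le\nu$ and $b\le\gamma/8$. We work on the ball of radius $5$, rescaling by constants at the end, and write $\beta=(v,z,x)\in\mathbb R\times\mathbb R^m\times\mathbb R^{d-m-1}$.

**The environments.** Take $N=2\gamma^{-1}\lceil a^{-1/2}\rceil^m$ sets from Lemma 3 in dimension $d-m-1$, with $R=1/\gamma$. Divide them equally into layers $i=1,\dots,1/\gamma$. Label each layer as in Lemma 4, and let $G^i_\pm$ be the corresponding functions.

Let $P$ consist of the points $(i\gamma,\theta_p,\gamma p)$, where $p$ belongs to layer $i$ and $\|\gamma p\|\le3$. At such a point put $Q=i\gamma+\chi_p\gamma/4$ and
$$F_{\theta,s}=\tfrac12Q^2+sQ+\tfrac12\|z\|^2-\langle\theta,z\rangle+\tfrac\epsilon2\|x\|^2 .$$
On the unit ball $B_0$ centered at $\beta_0=(-3,0,0)$, put
$$F_{\theta,s}=\epsilon\|\beta-\beta_0\|+2-s .$$

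The set $P$ is $\gamma/2$-separated, so $Q$ is $2$-Lipschitz on it. Thus $F_{\theta,s}$ is affine in $(\theta,s)$, with coefficients that are $C$-Lipschitz on $P\cup B_0$. Extend each coefficient to the whole ball with the same Lipschitz constant. Then add $K\,\mathrm{dist}(\beta,P\cup B_0)$. For a sufficiently large absolute constant $K$,
$$F_{\theta,s}(\beta)\ge F_{\theta,s}(\beta')+\|\beta-\beta'\| \tag{10}$$
whenever $(\theta,s)\in\Theta\times[-3,4]$ and $\beta'$ is a nearest point of $P\cup B_0$. Take as environments the functions $F_{\theta,s}$ at the $m+2$ vertices of a fixed simplex containing $\Theta\times[-3,4]$.

**Large noise.** Suppose the adversary always plays $F_{0,4}$. Its minimum is $-2$, and by (10) it is at least $-2+\epsilon$ outside the interior of $B_0$. If $\|h_t\|>\epsilon$, the perturbed loss has no minimizer in that interior, since it decreases in the direction $h_t$. Therefore
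$$\mathbb ER_T\ge\epsilon\sum_{t>T/2}\Pr(\|h_t\|>\epsilon). \tag{11}$$

**Small noise.** Suppose instead that the adversary draws $i$ and $\theta$ uniformly and follows Lemma 1 with $s_0=-i\gamma$. Fix $h=(h_v,h_z,h_x)$ with $\|h\|\le\epsilon$. Put $\theta'=\theta+h_z$ and $y=h_x/(\epsilon\gamma)$, so that $\|y\|\le R$.

The law of $\theta'$ is within $2\epsilon$ of uniform in total variation. By Lemmas 3 and 4, the event $\max_\pm|G_\pm^i(\theta',y,\nu)|\le a$ fails with probability at most
$$2\epsilon+C\gamma\nu a^{m/2-1}\Big(\frac Nd+\log T\Big)\le2\epsilon+C\Big(\frac{\gamma^2T}d+\gamma^{3+m/2}T^{1-m/2}\log T\Big)\le\frac12 .$$

Assume the event holds, and let $s=-i\gamma+r$ with $|r|\le b$. By (10), the perturbed loss is minimized on $P\cup B_0$. On $P$ it equals
$$-\frac{s^2}2-\frac{\|\theta'\|^2}2-\frac{\|h_x\|^2}{2\epsilon}-h_vi\gamma+\Big[\tfrac12(Q+s)^2-h_v(v-i\gamma)+\tfrac12\|\theta'-\theta_p\|^2+\tfrac\nu2\|y-p\|^2\Big].$$
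The minimum of the bracket on layer $i$ is at most $\gamma^2/32+\nu<\gamma^2/10$. On layer $i+l$ with $l\ne0$, the bracket is at least $\frac12(\frac58l\gamma)^2-\epsilon|l|\gamma>\gamma^2/10$. The perturbed loss exceeds $1$ on $B_0$, while its minimum on layer $i$ is below $1$. So the minimum lies in layer $i$.

It follows that $\Phi_h(s)$ is within $a/2$ of an affine function of $r$ minus $\gamma|r|/4$. Hence $J(h)\ge\gamma b/2-2a=2a$, and Lemma 1 gives
$$\mathbb ER_T\ge c\gamma\sum_{t>T/2}\Pr(\|h_t\|\le\epsilon)-1. \tag{12}$$
For every noise, at least one of (11) and (12) is of order $\gamma T$. ∎

## Appendix D: Lemmas

For sets $X_j\subset\mathbb R^d$, write
$$D_j(y)=\mathrm{dist}(y,X_j)^2,\qquad Z_j(y)=\min\{1,|D_j(y)-1|\}.$$
The next lemma gives many separated sets such that every point is at distance almost exactly $1$ from most of them.

**Lemma 3.** *Let $d\ge4$, $N\le2^{d/4}$ and $R\ge1$. There are disjoint sets $X_1,\dots,X_N\subset\mathbb R^d$ with $\frac12$-separated union such that, for all $\|y\|\le R$,*
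$$\sum_jZ_j(y)\le C\Big(\frac Nd+\log(2RN)\Big),\qquad\sum_jZ_j(y)^{3/2}\le C\Big(\frac N{d^{3/2}}+\log(2R)\Big),$$
*with $C$ absolute. There is also a random pair of disjoint sets with $\frac12$-separated union such that $\Pr(Z_j(y)>u)\le12e^{-du/8}$ for all $y$, all $u>0$ and $j=1,2$.*

*Proof.* Let $v$ be the volume of the unit ball, and let $\Lambda$ be a Haar-random lattice of covolume $v$. Siegel's (1945) mean value theorem states that, for integrable $g\ge0$,
$$\mathbb E\sum_{x\in\Lambda\setminus\{0\}}g(x)=\frac1v\int g .$$
Let $z$ be uniform modulo $\Lambda$, and define $D,Z$ for the set $\Lambda+z$ at a fixed point $y$. Let $n$ count the points of $\Lambda+z$ in the ball $A$ of radius $\sqrt t$ about $y$. Then $\mathbb En=t^{d/2}$, and
$$\mathbb E\,n(n-1)=\frac1v\,\mathbb E\sum_{x\in\Lambda\setminus\{0\}}\mathrm{vol}(A\cap(A-x))=t^d .$$
Markov's and Chebyshev's inequalities give $\Pr(D\le t)\le t^{d/2}$ and $\Pr(D>t)\le t^{-d/2}$. Since $Z\le2|\log D|$, we have $\Pr(Z>r)\le2e^{-dr/4}$, and so $\mathbb Ee^{dZ/8}\le3$.

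By Siegel's theorem again, $\Lambda$ has a nonzero vector shorter than $\frac12$ with probability at most $2^{-d}$. We may therefore fix a $\frac12$-separated lattice with $\mathbb E_ze^{dZ/8}\le6$. This expectation does not depend on $y$.

Let $X_j=\Lambda+z_j$ with independent uniform shifts. Two given translates come within distance $\frac12$ with probability at most $2^{-d}$. So the sets are disjoint and separated with probability at least $7/8$. Conditioning on this event for $N=2$ proves the last claim.

For $u\in\{1,\frac12,\frac14,\dots\}$ we have $\mathbb Ee^{d(Z_j-u/2)_+/8}\le1+6e^{-du/16}$. By independence, at a fixed $y$,
$$\sum_j(Z_j-u/2)_+\le H(u):=\frac{48N}de^{-du/16}+8\log\frac{26R}{u^2}$$
except with probability $(u^2/(26R))^d$. The ball of radius $R$ has a $(u/6)$-net of size at most $(13R/u)^d$, and each $Z_j$ is $3$-Lipschitz. A union bound over all these nets has failure probability at most $\sum_u(u/2)^d\le\frac18$. Hence some separated choice satisfies
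$$\sum_j(Z_j(y)-u)_+\le H(u)\qquad\text{for all }\|y\|\le R\text{ and all dyadic }u\le1 .$$
Taking $u\in(\frac1{2N},\frac1N]$ gives the first bound. For the second, use
$$Z^{3/2}\le4\sum_u\sqrt u\,(Z-u)_+,$$
which follows by considering the $u$ with $2u<Z\le4u$, together with $\sum_u\sqrt u\,e^{-du/16}\le Cd^{-1/2}$. ∎

**Lemma 4.** *Let $0<a\le\nu\le1$. Divide $\Theta$ into $\lceil a^{-1/2}\rceil^m$ equal cubes. Let $j$ range over pairs consisting of a cube center $\theta_j$ and a sign, and give that label to every point of $X_j$. Then for every $y$,*
$$\Pr_\theta\Big(\max_\pm|G_\pm(\theta,y,\nu)|>a\Big)\le\sum_{j:\ \nu Z_j>a/2}(16\nu Z_j)^{m/2}.$$
*For $m\le2$, the right side is at most $C\nu a^{m/2-1}\sum_jZ_j$.*

*Proof.* Call $j$ exceptional if $\nu Z_j>a/2$. A ball of radius $r$ has probability at most $(4r)^m$. So, outside an event of the stated probability, $\|\theta-\theta_j\|^2>\nu Z_j$ for every exceptional $j$. For such $\theta$, every label satisfies
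$$\|\theta-\theta_j\|^2+\nu(D_j-1)\ge\|\theta-\theta_j\|^2-\nu Z_j\ge-a/2,$$
and hence $G_\pm\ge-a/2$.

The two labels of the cube containing $\theta$ have $\|\theta-\theta_j\|^2\le a/4$, so neither is exceptional. For them $Z_j\le\frac12$, and thus $\nu|D_j-1|=\nu Z_j\le a/2$. This gives $G_\pm\le a$.

For the final claim, use $(\nu Z_j)^{m/2-1}\le(a/2)^{m/2-1}$ for exceptional $j$. ∎
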